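# The Memory Needed to Approximate the Cost in Trees of Similarity Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network of similarity caches, a request travels towards a repository and may be answered by any object stored on the way. It pays for the dissimilarity of the answer and for the distance travelled. Known guarantees for content placement concern the caching gain, and say little about this cost when caching works well. We determine how much memory is needed to approximate the cost itself on a tree of $N$ caches, with a finite catalog, metric dissimilarities, optimal forwarding and arbitrary demand at every node. A randomized polynomial algorithm stores at most $(1+\varepsilon)k_j+2^{O(1/\varepsilon)}\log N$ objects in each cache of nominal size $k_j$, and pays $O(\log(1/\varepsilon))$ times the optimal cost for the nominal sizes. The ratio does not depend on the tree, the catalog or the metric. The exponential term is necessary. For every small fixed $\varepsilon$, it is NP-hard to achieve any constant ratio with $(1+\varepsilon)k_j$ slots, even when the objects lie on a line and all caches have size at least $2^{\Omega(1/\varepsilon)}\log N$. When the dissimilarity is the $\gamma$-th power of a metric, $\gamma\ge1$, the same memory gives ratio $\varepsilon^{-O(\gamma)}$.

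## 1. Introduction

A similarity cache may answer a request with an object that is only close to the requested one. Such caches are used in multimedia retrieval [3], contextual advertising [4] and the delivery of machine learning inferences [6]. The theory of a single cache is developed in [2].

Garetto, Leonardi and Neglia [1] formulated the static placement problem for a network: fill the caches so as to minimize the expected sum of approximation and retrieval costs. They proved that the *gain* over empty caches is submodular, so that it can be approximated within $1/2$ by a greedy algorithm and within $1-1/e$ by a randomized one. They studied the *cost* through a continuous approximation, which has a simple solution on chains and regular trees fed only at the leaves. They also observed that this structure disappears as soon as two caches in tandem both receive requests. A gradient heuristic was proposed in [5], and an online policy with a $1-1/e$ guarantee, again on the gain, in [6].

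A guarantee on the gain does not bound the cost ratio. If the best placement removes 99% of the cost of empty caches, a $1-1/e$ approximation of the gain may pay 37 times the optimum.

Constant ratios for the cost are known when retrieval costs form a *symmetric* metric, so that every request can use every cache. For exact caches this is the data placement problem [7, 8]. With metric dissimilarities it is a case of matroid median [9]. These algorithms redirect a request to the copy chosen for a nearby request. This fails when requests only travel upstream, because that copy may be on another branch. With upstream routing, even exact caching is NP-hard [10]. The closest positive result we know concerns priority $k$-median, which corresponds to a chain with free links: Kumar and Sabharwal [11] obtained a constant ratio for two levels. Online rounding for facility location [12] faces a similar one-way restriction, but it controls one total opening cost, whereas we must control the load of every cache. To our knowledge, no constant ratio was known for trees of similarity caches, with or without extra memory.

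We prove the following results for finite instances on a tree of $N$ caches with optimal forwarding.

1. For metric dissimilarities, the cost can be approximated within $O(\log(1/\varepsilon))$ using $(1+\varepsilon)k_j+2^{O(1/\varepsilon)}\log N$ slots at cache $j$. The depth, the link costs and the demands are arbitrary (Theorem 4.1).
2. For small fixed $\varepsilon$, achieving any constant ratio with $(1+\varepsilon)k_j$ slots is NP-hard, even if all caches have size at least $2^{\Omega(1/\varepsilon)}\log N$ (Theorem 3.1). The cache size at which a spare fraction $\varepsilon$ becomes sufficient is therefore $2^{\Theta(1/\varepsilon)}\log N$. For exact caches, size $O(\varepsilon^{-2}\log N)$ is enough.
3. For the costs $d^\gamma$ considered in [1], with $\gamma\ge1$, the same memory gives ratio $\varepsilon^{-O(\gamma)}$ (Theorem 5.1).

We use several known ideas. The rule "take the color whose nearest copy is farthest", with its factor 3, is due to Ko and Rubenstein [13]. We also use random ball carving [14], greedy selection of disjoint balls [15], sampling followed by repair [16], shifted layers [17] and systematic sampling [18]. The main new ingredients are a thinning step whose loss does not grow with the depth, a restart rule that limits how far a random decision propagates down the tree, and a construction showing that such propagation cannot be avoided.

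## 2. Model and problem formulation

We follow the notation of [1]. The set $\mathcal K$ of $N\ge2$ caches is a rooted tree with non-negative link costs, and cache $j$ has size $k_j$. If $j$ is $i$ or an ancestor of $i$, the retrieval cost $h(i,j)$ is the length of the path between them. Otherwise $h(i,j)=\infty$.

Objects form a finite metric space $(\mathcal X,d)$, and those that can be stored form the catalog $\mathcal O\subseteq\mathcal X$. We may assume $k_j\le|\mathcal O|$. The approximation cost is $C_a=d$, except in Section 5.

A request $r=(x,i)$ asks for object $x$ at cache $i$ and has rate $\lambda_r\ge0$. Its repository can serve it at a finite cost $H_r$. An approximizer $\alpha=(o,j)$ is a copy of $o\in\mathcal O$ at cache $j$, and serves $r$ at cost $C(r,\alpha)=C_a(x,o)+h(i,j)$. An allocation $\mathcal A$ is a set of approximizers, and $\mathcal A_j$ is its part at cache $j$. As in [1], forwarding is optimal:
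$$C(r,\mathcal A)=\min\Big\{H_r,\ \min_{\alpha\in\mathcal A}C(r,\alpha)\Big\},\qquad \mathcal C(\mathcal A)=\sum_r\lambda_rC(r,\mathcal A).$$
Let $\mathcal C^*$ be the minimum cost subject to $|\mathcal A_j|\le k_j$ for all $j$.

A *fractional allocation* gives weights $y_\alpha\ge0$ to the approximizers, with total at most $k_j$ at cache $j$. Let $m_r(t)$ be the weight of the approximizers with $C(r,\alpha)\le t$, and put
$$F_r(y)=\int_0^{H_r}\big(1-m_r(t)\big)_+\,dt .$$
For an integral allocation this equals $C(r,\mathcal A)$. Minimizing $\sum_r\lambda_rF_r(y)$ is a linear program of polynomial size, and its value satisfies $\mathcal F^*\le\mathcal C^*$.

We use the Chernoff bound in the following form. Let $X$ be a sum of independent variables with values in $[0,W]$, let $\mathbb EX\le\mu$, and let $0<\eta\le1$. Then
$$\Pr\big[X>(1+\eta)\mu+(W/\eta)\ln(1/\delta)\big]\le\delta. \tag{1}$$
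This follows from $\mathbb Ee^{\eta X/W}\le e^{\eta(1+\eta)\mu/W}$.

**Remark 1 (exact caches).** Suppose that $C_a(x,o)=\infty$ for $x\ne o$. For each object $o$, lay the weights $y_{(o,j)}$ end to end along every path from the root, and draw an independent uniform $U_o\in[0,1)$. Store $o$ at the caches whose interval meets $U_o+\mathbb Z$. A subpath of weight $m$ receives a copy with probability $\min\{1,m\}$, so an optimal $y$ gives expected cost $\mathcal F^*$. By (1), with probability at least $1-\delta$ every cache holds at most $(1+\varepsilon)k_j+\varepsilon^{-1}\ln(N/\delta)$ objects. The next section shows that similarity caches behave very differently.

## 3. NP-hardness below the threshold

**Theorem 3.1.** *There are constants $c,\varepsilon_0>0$ with the following property. For every fixed $0<\varepsilon\le\varepsilon_0$ and $\phi\ge1$, it is NP-hard to find an allocation with*
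$$|\mathcal A_j|\le(1+\varepsilon)k_j\ \text{ for all }j,\qquad \mathcal C(\mathcal A)\le\phi\,\mathcal C^*.$$
*This holds even if $\mathcal O=\mathcal X\subset\mathbb R$, $C_a(x,o)=|x-o|$, the tree has depth $O(1/\varepsilon)$, and $k_j\ge2^{c/\varepsilon}\log N$ for all $j$.*

In the reduction, one binary decision at the root forces two decisions at the next cache, four at the following one, and so on. Spare memory can undo only a fraction $O(\varepsilon)$ of these at each level. The doubling therefore survives for $\Omega(1/\varepsilon)$ levels, after which a wrong decision overflows a very large cache.

### 3.1 The instance

We use the following result of Berman and Karpinski [19]. There is $\delta_0\in(0,1)$ such that, given an $n$-vertex graph $\Gamma$ of maximum degree 3 and an integer $\kappa$, it is NP-hard to distinguish two cases:

- $\Gamma$ has a vertex cover of size $\kappa$;
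- every vertex cover of $\Gamma$ has size at least $\kappa+\delta_0n$.

By adding $n$ disjoint edges and dividing $\delta_0$ by 3, we may assume $n/3\le\kappa\le2n/3$. Put
$$L=\lfloor\delta_0/(100\varepsilon)\rfloor-1,\qquad m=\lceil\log_2n\rceil,\qquad q=\lceil\delta_0m/3\rceil,\qquad n_t=nm2^t .$$
Let $V$ be the vertex set of $m$ disjoint copies of $\Gamma$, numbered $1,\dots,nm$. Fix an integer $\Lambda>8\phi n_L$.

**Objects.** For $v\in V$ and $w=w_0\cdots w_L\in\{0,1\}^{L+1}$, the object $(v,w)$ is the real number $2\Lambda v+\sum_sw_s\Lambda^{-s}$. For a word $\sigma$ of length $t\le L$, the *cell* $(v,\sigma)$ consists of the objects $(v,w)$ such that $w$ starts with $\sigma$. We call $t$ its depth. Its *pole* $b\in\{0,1\}$ is the object $(v,\sigma b0\cdots0)$.

There are $n_t$ cells of depth $t$. Each has diameter at most $2\Lambda^{-t}$ and is at distance at least $\Lambda^{1-t}/2$ from the others. Distinct objects are at distance at least $\Lambda^{-L}/2$. We write $\operatorname{par}(\sigma)$ for the sum of the bits of $\sigma$ modulo 2.

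**Caches and requests.** Links are free, and $H_r=\Lambda$ for all requests. Let $p_{0,1}=\kappa/n$, $p_{0,0}=1-\kappa/n$, and $p_{t,b}=1/2$ for $t\ge1$.

- A chain of caches $0,\dots,L$ starts at the root $0$, with $k_0=n_0$ and $k_t=n_t/2$ for $t\ge1$. Thus caches $0,\dots,t$ have $n_t$ slots in total. At cache $t$, pole 0 of every cell of depth $t$ is requested with rate $\Lambda^t$.
- For each $t$ and $b$, a *test leaf* of size $(1-p_{t,b})n_t$ is attached to cache $t$. It requests pole $b$ of every cell of depth $t$.
- For each edge $e$ of $\Gamma$ and each set $I$ of $q$ copies of $\Gamma$, an *edge leaf* of size $q2^L$ is attached to cache $L$. For each of the $2q$ endpoints $v$ of $e$ in these copies, and each $\sigma\in\{0,1\}^L$, it requests pole $1\oplus\operatorname{par}(\sigma)$ of $(v,\sigma)$.

All requests at leaves have rate $\Lambda^{L+1}$.

The instance has polynomial size and $N\le3(L+1)+3n^2$. We may assume that $n$ is large compared with $2^L$. Then $\log_2N\le3m$, and every cache has size at least $(\delta_0/3)2^Lm$. This is at least $2^{c/\varepsilon}\log N$ for suitable $c$ and $\varepsilon_0$.

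### 3.2 Proof of Theorem 3.1

**A small cover gives $\mathcal C^*\le4n_L$.** Repeat a cover of size $\kappa$ in all the copies, and let $x_v$ be its indicator. We fill the chain so that caches $0,\dots,t$ hold exactly pole $x_v\oplus\operatorname{par}(\sigma)$ of each cell $(v,\sigma)$ of depth $t$.

This is possible for $t=0$. Suppose that pole $b=x_v\oplus\operatorname{par}(\sigma)$ of $(v,\sigma)$ is stored. It is also pole 0 of $(v,\sigma b)$, which is the pole required in that cell. The other child cell needs one new object, so $n_t=k_{t+1}$ new objects suffice.

Each test leaf has exactly enough room for the requested objects that are missing upstream. Each edge leaf also has enough room, because the objects of an endpoint with $x_v=1$ are all stored upstream. Every request on the chain contributes at most 2, so the total cost is less than $4n_L$.

**Without a small cover, the cost is at least $\Lambda/2$.** Suppose that an allocation with $|\mathcal A_j|\le(1+\varepsilon)k_j$ costs less than $\Lambda/2$. Then all requests at leaves are served exactly, and caches $0,\dots,t$ hold an object in every cell of depth $t$.

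Call a cell of depth $t$ *clean with bit $b$* if the only object of the cell in caches $0,\dots,t$ is its pole $b$. At most $\varepsilon n_t$ cells contain two or more objects of these caches. By the size of the test leaf, these caches hold pole $b$ of at least $(p_{t,b}-\varepsilon)n_t$ cells. Hence at least $(p_{t,b}-2\varepsilon)n_t$ cells are clean with bit $b$. Since this holds for both values of $b$, at most $4\varepsilon n_t$ cells are not clean, and at most $(p_{t,b}+2\varepsilon)n_t$ are clean with bit $b$.

For $t\ge1$, call a cell an *heir* if it has the form $(v,\sigma b)$, where $(v,\sigma)$ is clean with bit $b$. There are at least $(1/2-2\varepsilon)n_t$ heirs of depth $t$, and at least $(1/2-6\varepsilon)n_t$ of them are clean. A clean heir has bit 0. Therefore at most $8\varepsilon n_t$ other cells are clean with bit 0.

Call these last cells *faulty*, together with all cells that are not clean. At each depth, the fraction of faulty cells is at most $12\varepsilon$. Call a cell of depth $L$ *good* if it is contained in no faulty cell, itself included. All but a fraction $12\varepsilon(L+1)$ of the cells of depth $L$ are good.

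If $(v,\sigma)$ is clean with bit $b$ and $(v,\sigma b')$ is not faulty, then the latter has bit $b\oplus b'$. So a good cell $(v,\sigma)$ has bit $x_v\oplus\operatorname{par}(\sigma)$, where $x_v$ is the bit of the depth-0 cell of $v$.

Let $X$ consist of the vertices whose depth-0 cell is clean with bit 1, and of those for which fewer than $3/4$ of the depth-$L$ cells are good. Then
$$|X|\le\big(\kappa/n+2\varepsilon+48\varepsilon(L+1)\big)nm\le(\kappa+\delta_0n/2)\,m .$$
A set of $a$ vertices leaves at least $\kappa+\delta_0n-a$ edges of $\Gamma$ uncovered. Hence $X$ leaves at least $\delta_0nm/2$ edges uncovered in the $m$ copies. As $\Gamma$ has at most $3n/2$ edges, some edge $e$ is uncovered in a set $I$ of $q$ copies.

The $2q$ endpoints all have $x_v=0$. In each of their good cells, the object requested by the leaf $(e,I)$ is therefore absent from the chain. This leaf must store at least $\frac34\cdot2q\cdot2^L$ objects, which is $3/2$ times its size. This is a contradiction.

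Since $\Lambda/2>4\phi n_L$, an allocation as in the theorem distinguishes the two cases. ∎

**Remark 2.** The proof is unchanged if the links have sufficiently small positive costs. It also allows $\phi=2^N$, since numbers are written in binary.

## 4. An algorithm above the threshold

**Theorem 4.1.** *Let $C_a=d$ and $0<\varepsilon\le1/2$. On every tree, a randomized algorithm finds an allocation with*
$$|\mathcal A_j|\le(1+\varepsilon)k_j+2^{O(1/\varepsilon)}\log N\ \text{ for all }j,\qquad \mathcal C(\mathcal A)\le O\big(\log(1/\varepsilon)\big)\,\mathcal F^*.$$
*Its expected running time is polynomial in the input size and $1/\varepsilon$. All implicit constants are absolute.*

The algorithm represents an optimal fractional allocation by many small tokens. It thins them until each is worth $1/M$ of a slot, where $M$ depends only on $\varepsilon$. It then colors the remaining tokens with $M$ colors, and stores one random color in each of many small groups.

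### 4.1 Preliminary: tokens and distances

Requests and approximizers are points of $\mathcal X\times\mathcal K$. On this set we use the pseudometric
$$\Delta\big((x,i),(o,j)\big)=d(x,o)+\operatorname{dist}(i,j),$$
where $\operatorname{dist}$ is the undirected distance in the tree. Closed balls are denoted by $\mathcal B(z,t)$.

A point is *visible* from $r=(x,i)$ if its cache is $i$ or an ancestor of $i$. A visible approximizer has $C(r,\alpha)=\Delta(r,\alpha)$. Let $n_Z(r,t)$ be the number of elements of $Z$ that are visible from $r$ and lie in $\mathcal B(r,t)$.

Sections 4.2–4.4 use only that $\Delta$ is a pseudometric with the following property.

**(P)** Moving a visible approximizer down the path towards the cache of $r$ does not increase its distance from $r$.

A set of *tokens* is a finite multiset $Z$ of approximizers, and $Z_j$ is its part at cache $j$. Order each $Z_j$ arbitrarily. Write $z'\prec z$, and call $z'$ a *predecessor* of $z$, if $z'$ is earlier in the same cache or lies in a proper ancestor. The tokens along any path from the root are totally ordered. We always process tokens in this order. Where the tree branches, each branch continues with its own copy of the current state.

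### 4.2 Thinning

Independent sampling leaves some balls with too few tokens, and these balls must be repaired. The difficulty is that a ball may collect its tokens from very many caches, and each cache can pay for repairs only in proportion to its own tokens.

**Proposition 4.2.** *Let $0<\eta\le1/2$, and let $M\ge30\eta^{-3}$ and $Q\ge2M$ be integers. Form $Z'$ by keeping each token of $Z$ independently with probability $(1+\eta)M/Q$. One can construct in polynomial time a random allocation $\mathcal E$ such that:*

*(a) for every outcome, $n_Z(r,t)\ge(1+\eta)Q$ implies $n_{Z'}(r,203t)\ge M$ or $n_{\mathcal E}(r,203t)\ge1$;*

*(b) for each $j$, with probability at least $1-\delta$, we have $|\mathcal E_j|\le\eta|Z_j|/Q+\ln(1/\delta)$.*

*Proof.* **Streams.** For a token $z$ with at least $Q$ predecessors, let $\rho(z)$ be the distance to its $Q$-th nearest predecessor. Call two such tokens $z,u$ *adjacent* if
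$$\Delta(z,u)\le\rho(z)+\rho(u)+\min\{\rho(z),\rho(u)\}.$$
We distribute these tokens among sequences called *streams*. Each stream has a current *anchor*, and the current anchors are pairwise non-adjacent. Token $z$ is processed as follows.

1. If $z$ is adjacent to an anchor $u$ with $\rho(u)\le4\rho(z)$, append $z$ to the stream of one such $u$.
2. Otherwise, if $z$ is adjacent to some anchor $u$, append $z$ to the stream of $u$ and make $z$ its anchor.
3. Otherwise, start a new stream with first member and anchor $z$.

In case 2 the anchor is unique. Two such anchors $u,u'$ would both have radius greater than $4\rho(z)$, and they would satisfy $\Delta(u,u')\le\rho(u)+\rho(u')+4\rho(z)$, so they would be adjacent. Thus the anchors remain pairwise non-adjacent.

In case 2 we have $\Delta(u,z)+2\rho(z)\le\rho(u)+4\rho(z)\le2\rho(u)$. So the ball $\mathcal B(u,2\rho(u))$ around the anchor of a stream can only shrink. In case 1 we have $\Delta(u,z)\le6\rho(z)$. Consequently, from the moment $z$ has been processed, every anchor $u$ of its stream satisfies
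$$\mathcal B(u,2\rho(u))\subseteq\mathcal B(z,14\rho(z)). \tag{2}$$

**Probes.** For each integer $b\ge0$ with $2^bQ\le|Z|$, put $\ell_b=\lceil\eta Q/4^{b+1}\rceil$. Each stream draws a uniform residue modulo $\ell_b$, independently of everything else. Its members whose position has this residue are *$b$-marked*.

A $b$-marked token at cache $j$ creates the *$b$-probe* $v=(o,j)$, where $o$ is the object of the anchor of its stream just after the token is processed. Let $D(v)$ consist of the $2^bQ$ nearest tokens visible from $v$, and let $R(v)$ be their largest distance from $v$. If there are not enough visible tokens, discard the probe.

For each $j$ and $b$, scan the $b$-probes at $j$ in order of increasing $R(v)$. Retain a probe if $D(v)$ is disjoint from the sets of the probes already retained. Put a retained probe in $\mathcal E$ if $|D(v)\cap Z'|<M$.

**Proof of (a).** List the visible tokens of $\mathcal B(r,t)$ in order, and delete the first $Q$ from the list. At least $\eta Q$ remain, and each has $\rho(z)\le2t$. Say that a listed token is in *phase $b$* if the listed tokens up to and including it belong to at least $2^b$ and fewer than $2^{b+1}$ streams.

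Some phase $b$ contains at least $\eta Q/2^{b+1}$ tokens, so one stream receives at least $\ell_b$ of them. Between the first and the last of these, inclusive, that stream has a $b$-marked member $w$. This token is visible from $r$.

Just after $w$ is processed, at least $2^b$ streams have received a listed token, including the stream of $w$. By (2), the balls $\mathcal B(u,\rho(u))$ of their anchors lie in $\mathcal B(r,29t)$. These balls are disjoint, and each contains $Q$ predecessors of $w$. In particular $2^bQ\le|Z|$, as already holds from the start of phase $b$. By (P), the probe $v$ of $w$ satisfies $\Delta(r,v)\le29t$, and hence $R(v)\le58t$.

Some retained $b$-probe $v'$ at the same cache has $R(v')\le R(v)$ and $D(v')\cap D(v)\neq\emptyset$. Both $v'$ and $D(v')$ are visible from $r$ and lie within distance $29t+3\cdot58t=203t$ of it. Either $D(v')$ contains $M$ tokens of $Z'$, or $v'\in\mathcal E$.

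**Proof of (b).** For a retained $b$-probe, $|D(v)\cap Z'|$ is binomial with mean $(1+\eta)2^bM$. By the lower-tail Chernoff bound, it is less than $M$ with probability at most
$$e^{-\eta^22^bM/3}\le e^{-10\cdot2^b/\eta}.$$
Given the marks, these events are independent for the retained $b$-probes at $j$, since their sets are disjoint.

Let $X_b$ be the number of $b$-probes put in $\mathcal E_j$, and let $P_b$ be the number of $b$-marked tokens at $j$. Each stream contributes to $P_b$ a fixed integer plus an independent Bernoulli variable, and $\mathbb EP_b\le|Z_j|/\ell_b$. With $s_b=e^{-9\cdot2^b/\eta}$, we obtain
$$\mathbb E\,e^{2^{b+1}X_b}\le\mathbb E(1+s_b)^{P_b}\le e^{s_b|Z_j|/\ell_b}.$$
Hölder's inequality with exponents $2^{b+1}$ gives
$$\mathbb E\,e^{\sum_bX_b}\le\exp\Big(\frac{|Z_j|}{\eta Q}\sum_b2^{b+1}s_b\Big)\le e^{\eta|Z_j|/Q},$$
because $\sum_b2^{b+1}s_b\le4e^{-9/\eta}\le\eta^2$. Markov's inequality proves (b). ∎

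The same proposition gives a cheap way to serve requests that have many tokens nearby.

**Corollary 4.3.** *For every integer $T\ge720$, one can sample an allocation $\mathcal N$ such that $n_Z(r,t)\ge T$ always implies $n_{\mathcal N}(r,203t)\ge1$. For each $j$, with probability at least $1-2\delta$, we have $|\mathcal N_j|=O(|Z_j|/T+\ln(1/\delta))$.*

*Proof.* Apply Proposition 4.2 with $\eta=1/2$, $M=240$ and $Q=\lfloor2T/3\rfloor$. Take $\mathcal N=Z'\cup\mathcal E$, and bound $|Z'_j|$ by (1). ∎

### 4.3 Coloring with restarts

A *hierarchy* is a family of subsets of $Z$ that contains all singletons, and in which any two sets are nested or disjoint. Fix integers $T\ge M\ge2$.

The *bag* $G(z)$ of a token $z$ is the largest set of size at most $T$ of the form $\{v\in Y:v\preceq z\}$, where $Y$ is a member of the hierarchy containing $z$. A totally ordered set of tokens is *bundled* if it is contained in the bag of its last element.

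**Proposition 4.4.** *Given a hierarchy and $0<\eta\le1/2$, one can sample in polynomial time an allocation $\mathcal A'$ such that:*

*(a) if $m\le M$ visible tokens of $\mathcal B(r,t)$ form a bundled set, then $n_{\mathcal A'}(r,3t)\ge1$ with probability at least $m/M$, and for every outcome if $m=M$;*

*(b) for each $j$, with probability at least $1-2\delta$,*
$$|\mathcal A'_j|\le(1+6\eta)\,|Z_j|/M+O\big(T^3\eta^{-2}e^{2/\eta}\big)\ln(1/\delta).$$

*Proof.* **A forest on the tokens.** Put $S(z)=G(z)\setminus\{z\}$. If $S(z)$ is empty, $z$ is a root of the forest. Otherwise its *parent* is the last predecessor $w$ whose bag meets $S(z)$. We claim that
$$S(z)\subseteq G(w). \tag{3}$$
Every token lies in its own bag, so all elements of $S(z)$ are $\preceq w$. Let $Y_z$ and $Y_w$ be members of the hierarchy that define the two bags. They intersect, so they are nested. If $Y_z\subseteq Y_w$, then (3) is immediate. If $Y_w\subseteq Y_z$, then $\{v\in Y_z:v\preceq w\}$ contains $w$ and has at most $T$ elements. By maximality it lies in $G(w)$, which again gives (3).

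Two children $z_1\prec z_2$ of $w$ have disjoint sets $S(z_1)$ and $S(z_2)$. Otherwise $G(z_1)$ would meet $S(z_2)$, contrary to the choice of $w$.

**Heights.** Give the roots height $g=0$. For a child $z$ of $w$, put
$$g(z)=g(w)+\ln\big(1+1/|S(z)|\big).$$
The increment is at least $1/T$ and less than $1/|S(z)|$. Give $z$ the weight $|G(z)|e^{-g(z)}$, which equals $|S(z)|e^{-g(w)}$.

Fix a path of caches from the root, and consider only its tokens. By (3) and disjointness, the children of a token have total weight at most the weight of that token. So each generation of descendants of a token $u$ has weight at most $Te^{-g(u)}$.

A token of height at most $g(u)+2/\eta$ has weight at least $e^{-g(u)-2/\eta}$, and such descendants occur in at most $2T/\eta+1$ generations. Their number on the path, counting $u$, is therefore at most
$$W=(2T/\eta+1)\,T\,e^{2/\eta}. \tag{4}$$

**Restarts.** Divide the heights into bands $[a/\eta,(a+1)/\eta)$, $a=0,1,\dots$. A *block* is a maximal connected part of the forest with heights in one band. Each block draws an independent uniform threshold in its band.

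Every root of the forest is a *restart*. A token $z$ with parent $w$ is a restart if $[g(w),g(z))$ contains the threshold of the block of $w$ or of the block of $z$. An *epoch* consists of a restart and of the descendants reached from it without meeting another restart.

Increments are smaller than the width of a band. A descending path of the forest that crosses a whole band therefore meets a block of that band, and it has a restart where it crosses the threshold of this block. Hence the heights in an epoch exceed that of its first token by less than $2/\eta$. By (4), an epoch has at most $W$ tokens at any cache. The same bound holds for a block together with the children of its tokens.

**Colors.** To color a token $v$ *against* a set of colored tokens, give $v$ the color in $\{1,\dots,M\}$ whose nearest occurrence in the set is farthest from $v$. An absent color is at infinite distance. Ties are broken by a fixed rule.

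Each epoch has its own coloring. At its restart $z$, it colors all tokens of $G(z)$ in order, each against the earlier ones. At any other token $z$ of the epoch, it colors only $z$, against $S(z)$. By (3), the tokens of $S(z)$ already have colors in this epoch.

Whenever $v$ is colored while $z$ is processed, create a *replica* with that color and epoch. It has the object of $v$ and lies at the cache of $z$. Finally, every epoch chooses one color uniformly and independently. The allocation $\mathcal A'$ consists of the replicas that have the color chosen by their epoch.

**Proof of (a).** Let $B$ be the bundled set and $z$ its last token. We use the colors of the epoch of $z$. By (P), a replica created at $z$ or at a predecessor of $z$ is no farther from $r$ than its token. If the tokens of $B$ have distinct colors, the claim follows.

Otherwise two tokens $v'\prec v$ of $B$ have the same color. Walk up the forest from $z$. By (3), both tokens stay in the bags until we reach $v$ or the restart of the epoch. In either case, $v$ was colored against a set containing $v'$.

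The color given to $v$ was the farthest one, and it occurred within distance $\Delta(v,v')\le2t$. So all $M$ colors occurred within distance $2t$ of $v$. Every color therefore has a visible replica of this epoch within distance $3t$ of $r$.

**Proof of (b).** The number of replicas at $j$ is $|Z_j|$ plus the sum of $|S(z)|$ over the restarts in $Z_j$. Charge each nonzero term to every block whose threshold causes that restart. The charges of the blocks are independent, and each is at most $TW$.

A threshold falls in $[g(w),g(z))$ with probability at most $\eta/|S(z)|$, and at most two thresholds are relevant to $z$. So the total charge has mean at most $2\eta|Z_j|$. By (1), with probability at least $1-\delta$ there are at most
$$(1+3\eta)|Z_j|+(TW/\eta)\ln(1/\delta)$$
replicas at $j$.

Now condition on the thresholds. Each replica is selected with probability $1/M$. The epochs contribute independently, and each contributes at most $W+T\le2W$ replicas at $j$. A second application of (1) proves (b). ∎

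### 4.4 Choice of the hierarchy

The coloring serves a request well when its nearest tokens are bundled. The following proposition makes this likely whenever the allocation of Corollary 4.3 would be much farther away.

**Proposition 4.5.** *One can sample in polynomial time a hierarchy with the following property. Let $R>0$ be the distance from $r$ to its $T$-th nearest visible token, with $R=\infty$ if there is none. Any fixed nonempty set of visible tokens in $\mathcal B(r,t)$ fails to be bundled with probability at most $216\,(t/R)\ln T$.*

The proof adapts ball carving to the order $\prec$ and is given in Appendix A.

### 4.5 The algorithm and its complexity

*Proof of Theorem 4.1.* Let $\eta$ be a sufficiently small absolute multiple of $\varepsilon$, and put
$$M=\lceil30\eta^{-3}\rceil,\qquad T=\lceil M/\eta\rceil,\qquad Q=\max\{2M,|\mathcal O|\}.$$
Compute an optimal fractional allocation $y$. One trial of the algorithm has four steps.

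1. Form $Z$ by placing $\big\lceil\frac{1+\eta}{1-\eta}Qy_\alpha\big\rceil$ tokens at each approximizer $\alpha$.
2. Obtain $Z'$ and $\mathcal E$ from Proposition 4.2.
3. Apply Corollary 4.3 to $Z'$ to obtain $\mathcal N$.
4. Apply Propositions 4.5 and 4.4 to $Z'$ to obtain $\mathcal A'$. Output $\mathcal A=\mathcal E\cup\mathcal N\cup\mathcal A'$.

**Memory.** We have $|Z_j|/Q\le(1+4\eta)k_j+1$. Take $\delta=1/(24N)$. By (1), the results above and a union bound, with probability at least $3/4$ the following hold for all $j$:
$$\begin{aligned}
|Z'_j|/M&\le(1+O(\eta))k_j+O(\log N),\\
|\mathcal E_j|+|\mathcal N_j|&\le O(\eta k_j+\log N),\\
|\mathcal A'_j|&\le(1+6\eta)|Z'_j|/M+2^{O(1/\eta)}\log N.
\end{aligned}$$
Together they give the stated bound on $|\mathcal A_j|$.

**Cost.** Fix $r$ and condition on steps 1–3. Let $t_1\le\dots\le t_M$ be the distances from $r$ to its $M$ nearest visible tokens of $Z'$, and let $R$ be the distance to the $T$-th. Missing tokens are at distance $\infty$. Put $U=C(r,\mathcal E)$. Corollary 4.3 gives
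$$C(r,\mathcal A)\le\min\{U,203R\}.$$
If $R=0$ the cost is zero, so assume $R>0$.

Let $u_m=3t_m$ if the $m$ nearest tokens exist and are bundled, and $u_m=\infty$ otherwise. Given the hierarchy, Proposition 4.4(a) shows that
$$\Pr[C(r,\mathcal A)>u]\le\frac1M\,\big|\{m:u_m>u\}\big|.$$
Integrating over $u$, the expected cost is at most $\frac1M\sum_m\min\{u_m,U,203R\}$. By Proposition 4.5,
$$\mathbb E\min\{u_m,203R\}\le3t_m+203\cdot216\,t_m\ln T.$$
This also holds when $R=\infty$, since then $u_m=3t_m$. Hence the expected cost given steps 1–3 is at most
$$O(\log T)\,\frac1M\sum_{m=1}^M\min\{t_m,U\}=O(\log T)\int_0^U\Big(1-\frac{n_{Z'}(r,t)}M\Big)_+dt. \tag{5}$$

It remains to average this integral over step 2. Let $\tau$ be the minimum of $H_r$ and the least $t$ with $m_r(t)\ge1-\eta$. Then $F_r(y)\ge\eta\tau$.

If $\tau<H_r$, then $n_Z(r,\tau)\ge(1+\eta)Q$. Proposition 4.2(a) then gives $U\le203\tau$ or $n_{Z'}(r,203\tau)\ge M$. If $\tau=H_r$, then $U\le\tau$. In both cases, only $t\le\min\{H_r,203\tau\}$ contributes to (5).

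The variable $n_{Z'}(r,t)$ is binomial with mean at least $Mm_r(t)$. It therefore dominates a binomial variable with mean $M\min\{1,m_r(t)\}$, whose variance is at most $M$. This gives
$$\mathbb E\Big(1-\frac{n_{Z'}(r,t)}M\Big)_+\le(1-m_r(t))_++M^{-1/2}\le(1-m_r(t))_++\eta .$$
The integral in (5) thus has mean at most $F_r(y)+203\eta\tau\le204F_r(y)$. We conclude that
$$\mathbb E\,C(r,\mathcal A)\le O(\log(1/\varepsilon))\,F_r(y)\quad\text{for every }r.$$

**Complexity.** By Markov's inequality, a trial satisfies both the memory bound and the cost bound with probability at least $1/2$. Both can be checked, and we repeat until they hold. The number of tokens is polynomial in the input size and $1/\varepsilon$, and so is the time of each step. Real random variables are sampled with polynomially many bits. ∎

**Remark 3.** Suppose that all caches have size at least $k$, and that $k/\log N$ is large. Theorem 4.1 then needs a spare fraction $O(1/\log(k/\log N))$ of each cache. By Theorem 3.1, this order is optimal unless NP = RP.

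## 5. Extension to powers of the distance

For $C_a=d^\gamma$ with $\gamma>1$, a rare failure of bundling can be too expensive. We use a different hierarchy, in which all failures can be repaired.

**Theorem 5.1.** *Let $C_a=d^\gamma$ with $\gamma\ge1$ fixed, let $0<\varepsilon\le1/2$, and let $y$ be a fractional allocation on a tree. In expected polynomial time one can find an allocation with*
$$|\mathcal A_j|\le(1+\varepsilon)k_j+2^{O(1/\varepsilon)}\log N\ \text{ for all }j,\qquad C(r,\mathcal A)\le\varepsilon^{-O(\gamma)}F_r(y)\ \text{ for all }r.$$

We now take $\Delta=(d^\gamma+\operatorname{dist})^{1/\gamma}$. This is a pseudometric by Minkowski's inequality, since $\operatorname{dist}^{1/\gamma}$ is one. It satisfies (P), and a visible approximizer costs $\Delta^\gamma$. Sections 4.2 and 4.3 therefore apply. The next statement replaces Proposition 4.5.

**Proposition 5.2.** *Let $K=8T^2$. One can sample in polynomial time a hierarchy on $Z$ and an allocation $\mathcal E'$ such that:*

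*(a) if $n_Z(r,t)\ge M$, then the visible part of $\mathcal B(r,13K^2t)$ contains an element of $\mathcal E'$, or $T$ tokens, or a bundled set of $M$ tokens;*

*(b) for each $j$, with probability at least $1-\delta$, we have $|\mathcal E'_j|\le2|Z_j|/T+T\ln(1/\delta)$.*

*Proof.* For each token $p$ and integer $a$, draw an independent radius $\rho_{p,a}$, uniform in $[K^a,2K^a]$. Let $\pi_a(z)$ be the first $p\preceq z$ with $\Delta(p,z)\le\rho_{p,a}$.

For all sufficiently negative $a$, this is the first token $\preceq z$ at distance zero from $z$. For those $a$ put $c_a=\pi_a$, and continue with $c_a=\pi_a\circ c_{a-1}$. By induction, $\Delta(z,c_a(z))\le3K^a$. The fibers of the maps $c_a$, together with the singletons, form a hierarchy. Only polynomially many values of $a$ matter.

Let $\sigma(z)$ be the least radius around $z$ that contains $M$ tokens $\preceq z$. If $0<\sigma(z)<\infty$, define $a=a(z)$ by $K^{a-2}<\sigma(z)\le K^{a-1}$. Call such a token *crowded* if at least $T$ tokens $\preceq z$ lie within distance $6K^a$ of it. If it is not crowded, put it in $\mathcal E'$ whenever some $p\preceq z$ satisfies
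$$|\Delta(p,z)-\rho_{p,a}|\le4K^{a-1}. \tag{6}$$

**Proof of (b).** Condition (6) requires $\Delta(p,z)\le3K^a$ and has probability at most $8/K$. For a token that is not crowded, the expected number of $p$ satisfying it is thus at most $8T/K=1/T$.

Conversely, the tokens of $Z_j$ that one radius $\rho_{p,a}$ can put in $\mathcal E'$ are within distance $6K^a$ of each other. The last of them is not crowded, so there are fewer than $T$. Hence $|\mathcal E'_j|$ is at most a sum of independent variables in $[0,T]$, one for each $(p,a)$, with total mean at most $|Z_j|/T$. Now apply (1).

**Proof of (a).** Let $z$ be the last visible token of $\mathcal B(r,t)$, so that $\sigma(z)\le2t$. If $\sigma(z)=0$, the first $M$ tokens $\preceq z$ at distance zero from $z$ are bundled. Otherwise $K^a\le2K^2t$, and we are done if $z$ is crowded or belongs to $\mathcal E'$.

In the remaining case, consider the tokens $v\preceq z$ within distance $\sigma(z)$ of $z$. Their images $c_{a-1}(v)$ lie within distance $4K^{a-1}$ of $z$. Since (6) fails for every $p\preceq z$, each ball $\mathcal B(p,\rho_{p,a})$ contains all of these images or none.

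Every image lies in its own ball. So the first $p\preceq z$ whose ball contains the images is no later than any of them, and $c_a(v)=p$ for all these $v$. The fiber over $p$ therefore contains $z$ and has at least $M$ tokens $\preceq z$. The first $M$ of these are bundled and lie within distance $6K^a$ of $z$. ∎

*Proof of Theorem 5.1.* Run the algorithm of Section 4.5 on $y$, with Proposition 5.2 in place of Proposition 4.5, and add $\mathcal E'$ to the output. The memory bound holds with constant probability as before, and we repeat until it does.

Fix $r$. Let $\tau$ be the least $\Delta$-radius around $r$ that contains visible weight at least $1-\eta$, with $\tau=\infty$ if there is none. Then $F_r(y)\ge\eta\min\{H_r,\tau^\gamma\}$. If $\tau^\gamma\ge H_r$, the repository gives the claim.

Otherwise, by Proposition 4.2(a), an element of $\mathcal E$ or $M$ tokens of $Z'$ are visible within distance $203\tau$. In the second case apply Proposition 5.2(a), followed if necessary by Corollary 4.3 or Proposition 4.4(a). For every outcome we obtain
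$$C(r,\mathcal A)\le\big(13\cdot203^2K^2\tau\big)^\gamma.$$
Since $K=O(\eta^{-8})$ and $\tau^\gamma\le F_r(y)/\eta$, the theorem follows. ∎

## 6. Conclusions

On trees with metric dissimilarities and optimal forwarding, the cost of the placement problem of [1] can be approximated within a constant using any fixed fraction $\varepsilon$ of spare memory, provided the caches are large enough. No regularity of the tree or of the demand is needed. The required cache size is $2^{\Theta(1/\varepsilon)}\log N$. The exponential has the same origin in both bounds: a decision made upstream can double its influence at each level, and spare memory needs about $1/\varepsilon$ levels to cancel it.

Our constants are large, and we have not tried to optimize them. We have not shown that the ratio must grow as $\varepsilon$ decreases, so it remains open whether $O(\log(1/\varepsilon))$ can be replaced by an absolute constant with the same memory. Networks whose routes do not form a single tree are not covered by these results.

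## Appendix A. Proof of Proposition 4.5

For each token $p$ and each scale $s=2^a$, $a\in\mathbb Z$, draw an independent radius $s(1+\xi)$. Here $\xi\in[0,1]$ has density $f(x)$ proportional to $T^{-x}$. This density is decreasing and satisfies
$$f(x)=\ln T\,\Big(\Pr[\xi\ge x]+\frac1{T-1}\Big). \tag{7}$$

Let $\pi_s(z)$ be the first $p\preceq z$ whose ball at scale $s$ contains $z$. Call $p$ *sparse* at scale $s$ if it has fewer than $T$ predecessors within distance $6s$. The *label* of $z$ at scale $s$ is $\pi_s(z)$ if that token is sparse, and a common symbol $\bot$ otherwise.

For each $s$, group together the tokens whose labels agree at all scales $\ge s$. These classes, together with $Z$ and the singletons, form a hierarchy. The labels stop changing above the diameter and below one sixth of the smallest positive distance, so polynomially many scales suffice.

Let $B$ be a nonempty set of visible tokens in $\mathcal B(r,t)$. If $R=\infty$, then $B$ is bundled because $Z$ belongs to the hierarchy. Assume from now on that $R<\infty$.

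Fix a scale $s\ge t$. Call the visible tokens of $\mathcal B(r,3s)$ *candidates*. They include $\pi_s(z)$ for every $z\in B$. They are within distance $6s$ of each other, so only the first $T$ can be sparse.

Let $p$ be the first candidate whose ball meets $B$. It is no later than any token of $B$. If its ball contains $B$, then $\pi_s(z)=p$ throughout $B$. If $p$ is not among the first $T$ candidates, then all labels on $B$ are $\bot$. So the labels on $B$ can differ only if $p$ is among the first $T$ candidates and its ball meets $B$ without containing it.

The diameter of $B$ is at most $2t$. By (7), the ball of a fixed candidate meets $B$ without containing it with probability at most
$$\frac{2t\ln T}{s}\Big(\Pr[\text{the ball meets }B]+\frac1{T-1}\Big).$$
Multiply by the probability that the ball of no earlier candidate meets $B$, and sum over the first $T$ candidates. The labels on $B$ differ at scale $s$ with probability at most
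$$\frac{2t\ln T}{s}\Big(1+\frac T{T-1}\Big)\le\frac{6t\ln T}{s}.$$

Now let $s$ be the largest scale with $9s<R$, so that $s\ge R/18$. If $t>s$, the claimed bound exceeds 1. Otherwise, summing over the scales $s,2s,4s,\dots$, the labels on $B$ agree at all of them except with probability at most
$$12\,(t/s)\ln T\le216\,(t/R)\ln T.$$

Suppose that they agree. Fewer than $T$ visible tokens lie in $\mathcal B(r,9s)$, so every candidate at scale $s$ is sparse. The common label at scale $s$ is therefore a candidate. The visible tokens with this label lie in $\mathcal B(r,5s)$, so there are fewer than $T$ of them. Thus $B$ lies in a class with fewer than $T$ visible tokens, and $B$ is bundled. ∎

## References

[1] M. Garetto, E. Leonardi, G. Neglia, Content placement in networks of similarity caches, Computer Networks 201 (2021) 108570. arXiv:2102.04974.

[2] M. Garetto, E. Leonardi, G. Neglia, Similarity caching: theory and algorithms, IEEE INFOCOM, 2020.

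[3] F. Falchi, C. Lucchese, S. Orlando, R. Perego, F. Rabitti, A metric cache for similarity search, ACM LSDS-IR, 2008.

[4] S. Pandey, A. Broder, F. Chierichetti, V. Josifovski, R. Kumar, S. Vassilvitskii, Nearest-neighbor caching for content-match applications, WWW, 2009.

[5] J. Zhou, O. Simeone, X. Zhang, W. Wang, Adaptive offline and online similarity-based caching, IEEE Networking Letters 2 (2020) 175–179.

[6] T. Si Salem, G. Castellano, G. Neglia, F. Pianese, A. Araldo, Towards inference delivery networks: distributing machine learning with optimality guarantees, arXiv:2105.02510.

[7] I. Baev, R. Rajaraman, C. Swamy, Approximation algorithms for data placement problems, SIAM Journal on Computing 38 (2008).

[8] S. R. Etesami, An improved (1+2e)-approximation algorithm for metric data placement, arXiv:2611.13224.

[9] R. Krishnaswamy, S. Li, S. Sandeep, Constant approximation for k-median and k-means with outliers via iterative rounding, STOC, 2018.

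[10] K. Poularakis, L. Tassiulas, On the complexity of optimal content placement in hierarchical caching networks, IEEE Transactions on Communications 64 (2016).

[11] A. Kumar, Y. Sabharwal, The priority k-median problem, FSTTCS, LNCS 4855 (2007) 71–83.

[12] S. Lattanzi, D. Panigrahi, O. Svensson, Online rounding and learning augmented algorithms for facility location, 2026.

[13] B.-J. Ko, D. Rubenstein, Distributed self-stabilizing placement of replicated resources in emerging networks, IEEE/ACM Transactions on Networking 13(3) (2005).

[14] Y. Bartal, Probabilistic approximation of metric spaces and its algorithmic applications, FOCS, 1996.

[15] D. Shmoys, É. Tardos, K. Aardal, Approximation algorithms for facility location problems, STOC, 1997.

[16] K. Varadarajan, Weighted geometric set cover via quasi-uniform sampling, STOC, 2010.

[17] B. Baker, Approximation algorithms for NP-complete problems on planar graphs, Journal of the ACM 41 (1994).

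[18] B. Błaszczyszyn, A. Giovanidis, Optimal geographic caching in cellular networks, IEEE ICC, 2015.

[19] P. Berman, M. Karpinski, On some tighter inapproximability results, ICALP, 1999.
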